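# Phantom Optima and Phantom Cannibalization in Averaged Gaussian LSSVR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Promotion levels are sometimes chosen at the peak of a partial dependence plot. We ask where that peak lies when the true response has none. We study Mallows averaging of least squares support vector regressions (LSSVR) with a fixed Gaussian bandwidth. Suppose that the data are i.i.d., the predictors have a smooth positive density on a box, the response is polynomial, and some candidate model is correct. We prove that, uniformly on the whole space and up to a lower-order error, the plot equals the true partial dependence times an explicit Poisson probability. Maximizing the plot therefore imposes a hidden budget constraint that does not depend on the response. For a linear response, each promotion appears to have an interior optimum, each optimum falls when promotions are combined, and the fitted gains add in squares. Saturation and cannibalization are thus reported although neither is present. The conclusions extend to arbitrary weights and an additive smooth effect of control variables, if the controls are independent of the promotions and every candidate contains the promotions. A wide-bandwidth version holds for any fixed data set.

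**Keywords:** model averaging, Gaussian kernel, partial dependence, extrapolation, promotion evaluation

## 1 Introduction

Retailers want a forecasting model to tell them how much of each promotion to run. Qiu et al. (2023) address this need by averaging Gaussian-kernel LSSVR forecasts with Mallows-type weights and reading the best promotion frequencies from partial dependence (PD) plots. Their plot for customer visits peaks at 240 combo promotions a week, whereas the largest count in their sample is 73. When gift and combo promotions are varied together, the best number of gifts drops from 230 to 50. They interpret this drop as cannibalization.

These findings raise a question. If promotions never saturate and never interact, what optimum does the procedure report? A Gaussian-kernel fit eventually returns to its baseline, so some peak is inevitable. This observation says nothing about its location or height, or about the relation between separate and joint peaks. The fit might also oscillate or overshoot before it decays.

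PD plots (Friedman, 2001) are known to be unreliable when they require extrapolation (Hooker and Mentch, 2019; Apley and Zhu, 2020). For the Gaussian kernel, Vazquez and Bect (2010) and Karvonen and Oates (2026) show that the conditional variance can vanish away from the data. Dommel and Lakshmanan (2025) obtain uniform convergence rates on the design region. Demanet and Townsend (2019) and Batenkov et al. (2019) bound the error of extrapolating analytic functions by truncated polynomial fits. The optimality theory of Mallows averaging concerns in-sample loss (Hansen, 2007; Qiu et al., 2023; Peng, 2026). To our knowledge, none of this work describes the fit in the region where it stops following the response. The peak lies in that region.

We obtain three results. First, for a polynomial response and i.i.d. predictors with a smooth positive density on a box, we determine the Mallows-averaged plot on the whole space, provided that some candidate is correct. To leading order it is the true partial dependence multiplied by a probability, so it does not overshoot. The dimension is arbitrary and the predictors may be dependent.

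Second, in the same setting, the peak approximately solves a budget-constrained problem with an explicit budget set. For a linear response this gives a Pythagorean law,

$$(\text{joint gain})^2\approx(\text{gain from promotion 1})^2+(\text{gain from promotion 2})^2,$$

although the true gains are exactly additive. The order of the distance to the peak is what the eigenvalue decay of the kernel suggests (Widom, 1964). Our contribution is the uniform description of the fit, the shape of the constraint, and their persistence under estimated weights.

Finally, we show that the same law holds for any fixed data set as the bandwidth grows, when the penalty is scaled so that each candidate tends to a linear ridge regression and all candidates contain the plotted predictors.

Section 2 reviews the estimator and Section 3 defines the budget. Section 4 states the main theorems, and Section 5 applies them to promotion decisions. Section 6 concludes. All proofs are in the Appendix.

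## 2 Averaging LSSVR and Partial Dependence

### 2.1 Mallows Averaging LSSVR

We observe $y_t=f(X_t)+e_t$ for $t=1,\dots,T$, where $X_t\in\mathbb R^p$. Until Section 5.2, each predictor is measured from the midpoint of its range and in units of the bandwidth. The kernel is then $K(x,x')=\exp(-\|x-x'\|^2/2)$. We write $H$ for its reproducing kernel Hilbert space, whatever the number of variables.

A candidate model $m$ is a nonempty subset of the predictors. Its LSSVR fit, without an intercept, is

$$\hat f_{(m)}=\arg\min_{v\in H}\ \sum_{t=1}^T\{y_t-v(X_t^{(m)})\}^2+\lambda\|v\|_H^2 .$$

Its fitted values are $P_{(m)}y$, where $P_{(m)}$ is symmetric and $0\le P_{(m)}\le I$. For $w$ in the unit simplex, put $P(w)=\sum_m w_{(m)}P_{(m)}$ and $\hat e(w)=y-P(w)y$. The feasible criteria of Qiu et al. (2023) are

$$C_1'(w)=\|\hat e(w)\|^2\Big\{1+\frac{2\operatorname{trace}P(w)}T\Big\},\qquad C_2'(w)=\sum_{t=1}^T\hat e_t(w)^2\{1+2P_{tt}(w)\}.$$

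Given weights $\hat w$, the averaged fit is $\hat f=\sum_m\hat w_{(m)}\hat f_{(m)}$.

### 2.2 Partial Dependence Plots

For a nonempty set $S$ of predictors, the estimated and true partial dependence functions are

$$\widehat{pd}_S(x)=\frac1T\sum_{t=1}^T\hat f(x,X_{t,-S}),\qquad pd_S(x)=\mathbb E f(x,X_{t,-S}),\qquad x\in\mathbb R^S .$$

A maximizer $\hat x_S$ of $\widehat{pd}_S$ is a *reported optimum*. The *reported gain* is $G_S=\sup_x\widehat{pd}_S(x)-\widehat{pd}_S(0)$.

## 3 A Hidden Budget Constraint

Let the predictors range over $\mathcal X=\prod_j[-a_j,a_j]$. Define

$$\varepsilon=\lambda/T,\qquad L=\log(1/\varepsilon),\qquad N\log N=L,\qquad R=\sqrt N .$$

For fixed $\lambda$, we have $R\sim(\log T/\log\log T)^{1/2}$.

Assign to each multi-index $\alpha$ the cost

$$\ell(\alpha)=\sum_j\{\log\alpha_j!+2\alpha_j\log(2/a_j)\}.$$

Let $Z=(Z_j)_{j\in S}$ have independent Poisson coordinates with means $x_j^2/2$. The *cutoff* and the *budget set* are

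$$\chi_S(x)=\Pr\{\ell(2Z)\le L\},\qquad \Omega_S=\Big\{x\in\mathbb R^S:\ \sum_{j\in S}x_j^2\log\frac{4x_j^2}{\mathrm e\,a_j^2}\le L\Big\}.\tag{1}$$

Neither depends on the response or on the density of the predictors. Lemma 3 shows that $\chi_S$ falls from one to zero in a thin layer around the boundary of $\Omega_S$. The sum in (1) equals $\|x\|^2\log\|x\|^2+O(\|x\|^2)$. Hence $\Omega_S$ lies between two centered balls of radii $\{1\pm o(1)\}R$.

The mechanism is as follows. LSSVR essentially recovers the Taylor coefficients of $f(x)\mathrm e^{\|x\|^2/2}$ whose cost is at most $L$, and it discards the others. The prediction at $x$ uses coefficients with $\alpha_j\approx x_j^2$. Raising one promotion therefore uses up part of a budget that all promotions share.

## 4 Asymptotic Form of the Partial Dependence Plot

We first list the conditions. The dimension and the set of candidates are fixed as $T\to\infty$, and "smooth" means infinitely differentiable up to the boundary.

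**Condition C.1** *The pairs $(X_t,e_t)$ are i.i.d., $\mathbb E(e_t|X_t)=0$, and $\mathbb E(e_t^4|X_t)$ is bounded. The vector $X_t$ has a density $\pi$ on $\mathcal X$ that is smooth and strictly positive.*

**Condition C.2** *The bandwidth is fixed. The penalty is nonrandom, is common to all candidates, and satisfies $c_0\le\lambda\le T^{1-c_0}$ for some $c_0>0$.*

**Condition C.3** *The response $f$ is a nonconstant polynomial, and $D$ is the set of predictors on which it depends. Some candidate contains $D$. The vector $\hat w$ minimizes $C_1'$ or $C_2'$.*

**Condition C.4** *The response is $f(x)=f_0(x_D)+h(x_{-D})$, where $f_0$ is a polynomial that depends on every predictor in $D$ and $h$ is smooth. The vectors $X_{t,D}$ and $X_{t,-D}$ are independent. Every candidate contains $D$. The vector $\hat w$ is arbitrary and may depend on the data.*

Condition C.1 allows heteroskedasticity and dependence among the predictors. Condition C.3 covers averaging over all subsets, including those that omit relevant predictors. Condition C.4 is an alternative suited to randomized promotions, and it also covers simple averaging.

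Fix a nonempty $S\subseteq D$. Let $r\ge1$ be the degree of $f$, or of $f_0$, as a polynomial in $x_S$.

**Theorem 1** *Under Conditions C.1–C.3,*

$$\sup_{x\in\mathbb R^S}\big|\widehat{pd}_S(x)-pd_S(x)\chi_S(x)\big|=O_p\big(R^{r-1}\sqrt{\log R}\big).\tag{2}$$

**Theorem 2** *Equation (2) also holds under Conditions C.1, C.2 and C.4.*

When $pd_S$ has degree $r$, the function $pd_S\chi_S$ reaches the order $R^r$, so (2) is accurate enough to locate the peak. All correct candidates share the same cutoff, which is why averaging does not remove it. By a union bound, both theorems remain valid when a common penalty and bandwidth are selected from a fixed finite grid of positive values.

**Corollary 3** *Under the conditions of either theorem,*

$$\sup_{x\in\mathbb R^S}\widehat{pd}_S(x)=\max_{x\in\Omega_S}pd_S(x)+O_p\big(R^{r-1}\sqrt{\log R}\big).\tag{3}$$

*Suppose also that $\max_{\Omega_S}pd_S\ge cR^r$ for some $c>0$. Then, with probability tending to one, a reported optimum exists and every reported optimum lies in $\{1+O(\sqrt{\log R}/R)\}\Omega_S$. Moreover,*

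$$pd_S(\hat x_S)\ge\max_{\Omega_S}pd_S-O_p\big(R^{r-1}\sqrt{\log R}\big).$$

An analyst who maximizes the plot without constraints is therefore maximizing the true response subject to (1).

## 5 Implications for Promotional Decisions

### 5.1 Saturation and Cannibalization

**Corollary 4** *Under the conditions of either theorem, suppose that the polynomial is linear, with slopes $\beta_j\neq0$ for $j\in D$. For every nonempty $S\subseteq D$,*

$$\frac{\hat x_S}{R}\xrightarrow{p}\frac{\beta_S}{\|\beta_S\|},\qquad\frac{G_S}{R}\xrightarrow{p}\|\beta_S\|.$$

*Consequently, for $j\in S$,*

$$\frac{G_S^2}{\sum_{i\in S}G_{\{i\}}^2}\xrightarrow{p}1,\qquad\frac{(\hat x_S)_j}{\hat x_{\{j\}}}\xrightarrow{p}\frac{|\beta_j|}{\|\beta_S\|}.$$

*If $|S|\ge2$, the value of $\widehat{pd}_S$ at the point $(\hat x_{\{j\}})_{j\in S}$ is $o_p(R)$.*

Suppose that the slopes are positive. Each promotion then appears to saturate about $R$ bandwidths from the center of its range, however effective it is. In the joint plot every promotion is cut back, and the weaker ones are cut most. Running all of them at their separate optima appears to destroy the whole gain.

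Even complements are reported to crowd each other out. Let $f=\beta_1x_1+\beta_2x_2+\beta_{12}x_1x_2$, with $\beta_{12}>0$ and both separate PD functions increasing. By Corollary 3, each separate optimum is asymptotic to $R$, whereas both coordinates of the joint optimum are asymptotic to $R/\sqrt2$ in absolute value.

### 5.2 Fixed Samples

Since $R$ grows slowly, a version that needs no large sample is useful. Fix any data set, keep the original units, and center each predictor at its sample mean. Use the kernel $\exp\{-\|x-x'\|^2/(2\sigma^2)\}$, an unpenalized intercept, and the penalty $\lambda=\lambda_0/\sigma^2$ with $\lambda_0>0$ fixed.

As $\sigma\to\infty$, each candidate tends to a linear ridge regression on bounded sets. This is the flat limit of Driscoll and Fornberg (2002) and Barthelmé et al. (2023). We examine it at distances of order $\sigma$. Let

$$b_{(m)}=(X_{(m)}^\top X_{(m)}+\lambda_0I)^{-1}X_{(m)}^\top y,\qquad b_S=\sum_mw_{(m)}b_{(m),S}.$$

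**Proposition 5** *Suppose that every candidate contains $S$. As $\sigma\to\infty$, uniformly in $u\in\mathbb R^S$ and in the weights $w$,*

$$\widehat{pd}_S(\sigma u)-\widehat{pd}_S(0)=\sigma\,\mathrm e^{-\|u\|^2/2}\,b_S^\top u+O(1).$$

*For fixed $w$ with $b_S\ne0$, it follows that $\hat x_S/\sigma\to b_S/\|b_S\|$ and $G_S/\sigma\to \mathrm e^{-1/2}\|b_S\|$.*

The Pythagorean law thus reappears with no assumption on how the data were generated. In particular, dummy variables and serial dependence are allowed.

## 6 Conclusion

Under the conditions above, averaged Gaussian LSSVR produces interior optima and cannibalization from a response that has neither. This does not show that the estimates of Qiu et al. (2023) are wrong. Their panel does not satisfy Condition C.1, and we have not reanalyzed it. It does show that a peak beyond the observed range, together with a lower joint optimum, is not by itself evidence of either effect.

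Our formulas suggest a check, since a phantom optimum moves outward with the bandwidth. Extending Theorem 1 to designs that do not fill a box, and to dependent observations, remains open.

# APPENDIX

## A Related Proofs

The constants $c,C$ do not depend on $\varepsilon$, $T$ or $x$, and $\varepsilon$ is sufficiently small. The symbol $\tilde O$ hides a fixed power of $\log T$. Under Condition C.2, $\log T\asymp L=N\log N$. Lemmas 1–5 are written for all $p$ predictors, with $\chi=\chi_{\{1,\dots,p\}}$ and $\Omega=\Omega_{\{1,\dots,p\}}$. They apply to every subset, because the marginal densities are also smooth and positive.

We use two standard facts.

- The functions $\phi_\alpha(x)=\mathrm e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $H$ (Steinwart et al., 2006). Every $v\in H$ is bounded by $\|v\|_H$ and is Lipschitz with constant $\|v\|_H$.
- By Jackson's theorem, a smooth function on $\mathcal X$ is within $C_qn^{-q}$ of a polynomial of total degree less than $n$, uniformly on $\mathcal X$, for every $q$.

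Write $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm, and put $\|v\|_*^2=\|v\|_\pi^2+\varepsilon\|v\|_H^2$. The *population fit* $\bar g$ of a function $g$ minimizes $\|g-v\|_\pi^2+\varepsilon\|v\|_H^2$ over $v\in H$. Its normal equation is $\varepsilon\bar g=\mathbb E[(g-\bar g)(X_t)K(\cdot,X_t)]$, so

$$|\bar g(x)|\le\varepsilon^{-1}\|g\|_\pi\exp\{-(\|x\|-\|a\|)^2/2\}\qquad\text{for }\|x\|\ge\|a\|.\tag{A1}$$

### A.1 Necessary Lemmas

A matrix $A$ indexed by multi-indices is *local* if $|A_{\alpha\beta}|\le C_q(1+|\alpha-\beta|)^{-q}$ for every $q$, where $|\cdot|$ is the $\ell^1$ norm. A positive sequence $k$ is *moderate* if $k_\beta\le C(1+|\alpha-\beta|)^Ck_\alpha$. Local matrices are bounded on $\ell^2$, and their products are local. If $A$ is local, $k$ is moderate and $|u|\le k$ entrywise, then $|Au|\le Ck$.

**Lemma 1** (Jaffard, 1990) *If $F$ is symmetric and local and $F\ge cI$, then $F^{-1}$ is local, with constants that depend only on $p$, $c$ and the constants of $F$.*

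**Proof.** Fix $j$, and let $F(t)$ have entries $\mathrm e^{it(\alpha_j-\beta_j)}F_{\alpha\beta}$. This matrix is unitarily equivalent to $F$. By Schur's test it is smooth in operator norm, with bounded derivatives of each order. The same is therefore true of $F(t)^{-1}$. The entries of the $q$th derivative of $F(t)^{-1}$ at zero have moduli $|\alpha_j-\beta_j|^q|(F^{-1})_{\alpha\beta}|$. ∎

We next choose a basis that is nearly orthogonal both in $H$ and on the data. Fornberg et al. (2011) use a similar change of basis for numerical purposes. Let $Q_\alpha$ be the product of the monic Legendre polynomials of degrees $\alpha_j$ on $[-a_j,a_j]$. Put

$$\psi_\alpha=\mathrm e^{-\|x\|^2/2}Q_\alpha/\sqrt{\alpha!},\qquad d_\alpha=\mathrm e^{-\ell(\alpha)/2}.$$

**Lemma 2** *(i) We have $\psi_\alpha=\sum_\beta V_{\beta\alpha}\phi_\beta$, where $V$ and $V^{-1}$ are local.*

*(ii) The matrix $W_{\alpha\beta}=\langle\psi_\alpha,\psi_\beta\rangle_\pi/(d_\alpha d_\beta)$ is local, and $cI\le W\le CI$.*

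*(iii) We have $\sup_{\mathcal X}|\psi_\alpha|\le C(1+|\alpha|)^{p/2}d_\alpha$.*

**Proof.** The matrix $V$ is a tensor product, so for (i) we may take $p=1$. For $k=l+2n$, the classical Legendre expansions give

$$V_{lk}=\frac{(-a^2/2)^n\sqrt{k!/l!}}{n!\prod_{i=1}^n(2k-2i+1)},\qquad (V^{-1})_{lk}=\frac{(a^2/2)^n\sqrt{k!/l!}}{n!\prod_{i=1}^n(2l+2i+1)}.$$

All other entries vanish. Each of the two products is at least $\sqrt{k!/l!}$, so both entries are at most $(a^2/2)^n/n!$ in modulus.

In one variable, $Q_k$ has Lebesgue $L^2$ norm of exact order $(a/2)^k$ and supremum at most $C\sqrt{k+1}\,(a/2)^k$. This proves (iii). It also gives the two-sided bound on $W$, since $\pi(x)\mathrm e^{-\|x\|^2}$ is bounded above and below on $\mathcal X$.

Finally, $Q_\alpha Q_\beta$ is Lebesgue-orthogonal to all polynomials of degree less than $\max_j|\alpha_j-\beta_j|$. Subtracting a Jackson approximation from $\pi(x)\mathrm e^{-\|x\|^2}$ and applying the Cauchy–Schwarz inequality shows that $W$ is local. ∎

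Let $\Lambda=\{\alpha:\ell(\alpha)\le L\}$. We measure closeness to its boundary by

$$\omega_\alpha=(1+|z_\alpha|)^{-2},\qquad z_\alpha=\min\Big\{\frac N2,\ \frac{\ell(\alpha)-L}{\log N}\Big\}.$$

For a fixed multi-index $\gamma$, put

$$\rho_\alpha=\prod_j(1+\alpha_j)^{\gamma_j/2-1/4},\qquad\mathcal E_\gamma(x)=R^{-1}\prod_j(1+\min\{|x_j|,R\})^{\gamma_j}.$$

**Lemma 3** *(i) If $|\alpha|\le N/2$, then $\ell(\alpha)\le2L/3$. If $|\alpha|\ge2N$, then $\ell(\alpha)\ge L+\frac13|\alpha|\log N$. In both cases $\omega_\alpha\le CN^{-2}$.*

*(ii) The sequence $\omega$ is moderate, $\mathrm e^{-|\ell(\alpha)-L|/2}\le C\omega_\alpha$, and*

$$|1_\Lambda(\alpha)-1_\Lambda(\beta)|\le C\omega_\alpha(1+|\alpha-\beta|)^2.\tag{A2}$$

*(iii) For $\|x\|\le3\sqrt L$, we have $\sum_\alpha\omega_\alpha\rho_\alpha|\phi_\alpha(x)|\le C\mathcal E_\gamma(x)$.*

*(iv) For $\|x\|\ge2R$, we have $\chi(x)\le \mathrm e^{-c\|x\|^2}$. For each $q>0$ there is $\delta=C_q\sqrt{\log R}/R$ such that $\chi\ge1-R^{-q}$ on $(1-\delta)\Omega$ and $\chi\le R^{-q}$ outside $(1+\delta)\Omega$.*

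**Proof.** Part (i) follows from $\ell(\alpha)=|\alpha|\log|\alpha|+O(|\alpha|)$.

For (ii), raising $\alpha_j$ by one changes $\ell$ by $\log(\alpha_j+1)+2\log(2/a_j)$. This is $O(\log N)$ when $|\alpha|<2N$, and $z$ is constant when $|\alpha|\ge2N$. Hence $|z_\alpha-z_\beta|\le C|\alpha-\beta|$, so $\omega$ is moderate. The exponential bound follows from $|\ell(\alpha)-L|\ge|z_\alpha|$. If exactly one of $\alpha,\beta$ lies in $\Lambda$, then $|z_\alpha|\le|z_\alpha-z_\beta|$, which gives (A2).

For (iii), first work in one variable. Put $\nu_x(k)=(1+k)^{-1/4}|\phi_k(x)|$, with $\nu_x(k)=0$ for $k<0$. Since $\phi_k^2\le \mathrm e^{-k}k^k/k!$, we have $\nu_x(k)\le C(1+k)^{-1/2}$. By Stirling's formula, $\nu_x(2n)$ is comparable to the Poisson$(x^2/2)$ probability of $n$. Also $|\phi_{2n+1}|\le\phi_{2n}+\phi_{2n+2}$. Hence $\sum_k\nu_x(k)\le C$.

The same two bounds hold for $\nu^+_x(k)=\nu_x(k)+\nu_x(k-\gamma)$. The identity $\phi_k=x^\gamma\phi_{k-\gamma}\sqrt{(k-\gamma)!/k!}$, valid for $k\ge\gamma$, gives

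$$(1+k)^{\gamma/2}\nu_x(k)\le C(1+|x|)^\gamma\nu_x^+(k)\qquad\text{for all }k.$$

For $k\le2N$, the factor $1+|x|$ can clearly be replaced by $1+\min\{|x|,R\}$.

Now return to $p$ variables. By (i), the indices with $|\alpha|\notin(N/2,2N)$ contribute at most $CN^{-2}\prod_j(1+|x_j|)^{\gamma_j}$. This is at most $C\mathcal E_\gamma(x)$, since $\|x\|\le3R\sqrt{\log N}$.

Every remaining index has a coordinate $\alpha_j\in(N/(2p),2N)$. On that range $\nu^+_{x_j}(\alpha_j)\le C/R$. Moreover, $\ell$ rises by at least $\frac12\log N$ at each step in $\alpha_j$, so the sum of $\omega_\alpha$ over that range is bounded, whatever the other coordinates. Summing first over $\alpha_j$ and then over the other coordinates gives $C\mathcal E_\gamma(x)$.

For (iv), part (i) gives $\chi(x)\le\Pr(|Z|<N)$, where $|Z|$ is Poisson with mean $\|x\|^2/2$. Chernoff's bound settles the case $\|x\|\ge2R$.

Now let $\|x\|\le2R$, and write $B(x)$ for the sum in (1). With probability at least $1-R^{-q}$, every $|2Z_j-x_j^2|$ is at most $CR\sqrt{\log R}$. On that event, Stirling's formula gives

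$$|\ell(2Z)-B(x)|\le CR\sqrt{\log R}\,\log N=CL\sqrt{\log R}/R .$$

We have $B(sx)\le s^2B(x)$ for $0\le s\le1$. Thus $B\le(1-\delta)L$ on $(1-\delta)\Omega$, and $B>(1+\delta)L$ outside $(1+\delta)\Omega$. Taking $C_q$ large completes the proof. ∎

The next lemma is the main step. It shows that the population fit differs from a truncated Taylor series only near the boundary of $\Lambda$.

**Lemma 4** *Let $g(x)=x^\gamma$. Then*

$$|\bar g(x)-g(x)\chi(x)|\le C\mathcal E_\gamma(x)\qquad\text{for all }x\in\mathbb R^p.$$

*There is also $g^\circ\in H$ with $\sup_{\mathcal X}|g-g^\circ|\le C\sqrt\varepsilon$ and $\|g^\circ\|_H\le CN^C$.*

**Proof.** Expanding $\mathrm e^{\|x\|^2/2}$ gives $g=\sum_\alpha b_\alpha\phi_\alpha$, where

$$b_{\gamma+2n}=\frac{\sqrt{(\gamma+2n)!}}{2^{|n|}n!}$$

and all other coefficients vanish. Stirling's formula gives $|b|\le C\rho$, and $\rho$ is moderate. Hence $u=V^{-1}b$ satisfies $|u|\le C\rho$. By Lemma 2, $g=\sum_\alpha u_\alpha\psi_\alpha$ uniformly on $\mathcal X$, the rearrangement being absolutely convergent. By Lemmas 2 and 3(i), the function $g^\circ=\sum_{|\alpha|\le2N}u_\alpha\psi_\alpha$ has the stated properties.

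Write $\bar g=\sum_\alpha\theta_\alpha\psi_\alpha$ with $\theta\in\ell^2$. Let $A=V^\top V$, which is local and satisfies $A\ge cI$. Define the diagonal matrices

$$\tau=\operatorname{diag}(d_\alpha/\sqrt\varepsilon),\qquad s=\min(\tau,1),\qquad \varrho=\min(1,\tau^{-1}),\qquad\Pi=\operatorname{diag}(1_\Lambda(\alpha)).$$

The normal equations are $\tau W\tau(\theta-u)+A\theta=0$. Substitute $\theta=\Pi u+\varrho\zeta$ and multiply on the left by $\varrho$. Since $\varrho\tau=s$, we obtain

$$(sWs+\varrho A\varrho)\,\zeta=sW\tau(I-\Pi)u-\varrho\Pi Au-\varrho(A\Pi-\Pi A)u.\tag{A3}$$

The matrix on the left is local. It is at least $c(s^2+\varrho^2)\ge cI$, because at each index one of $s$ and $\varrho$ equals one. By Lemma 1, its inverse is local uniformly in $\varepsilon$.

By Lemma 3(ii), the diagonal entries of $\tau(I-\Pi)$ and $\varrho\Pi$ are at most $C\omega$. By (A2), $|(A\Pi-\Pi A)u|\le C\omega\rho$. The right side of (A3) is therefore bounded by $C\omega\rho$. This sequence is moderate, so $|\zeta|\le C\omega\rho$.

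The coefficients of $\bar g$ in the basis $(\phi_\alpha)$ are $V\theta$. Using (A2) once more,

$$|V\theta-\Pi b|=|V\varrho\zeta+(V\Pi-\Pi V)u|\le C\omega\rho.\tag{A4}$$

Next, $b_{\gamma+2n}\phi_{\gamma+2n}(x)=x^\gamma\Pr(Z=n)$. It follows that

$$\sum_{\alpha\in\Lambda}b_\alpha\phi_\alpha(x)-g(x)\chi(x)=\sum_nb_{\gamma+2n}\phi_{\gamma+2n}(x)\{1_\Lambda(\gamma+2n)-1_\Lambda(2n)\}.$$

Together with (A2) and (A4), this bounds $|\bar g-g\chi|$ by $C\sum_\alpha\omega_\alpha\rho_\alpha|\phi_\alpha|$. Lemma 3(iii) proves the claim for $\|x\|\le3\sqrt L$. For larger $x$, both $\bar g$ and $g\chi$ are $O(1/R)$, by (A1) and Lemma 3(iv). ∎

We now pass to the sample. The operator comparison below is standard (Caponnetto and De Vito, 2007).

**Lemma 5** *Suppose that Conditions C.1 and C.2 hold with a smooth regression function $g$. Let $\hat g$ be the LSSVR fit and $P$ its smoothing matrix.*

*(i) For every $q$, we have $\sup_{\mathcal X}|g-\bar g|+\sqrt\varepsilon\|\bar g\|_H\le C_qN^{-q}$.*

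*(ii) With probability tending to one, $T^{-1}\sum_tv(X_t)^2\le\frac32\|v\|_*^2$ for all $v\in H$, and $\max_tP_{tt}\le CN^{2p}/T$.*

*(iii) We have $\sup_{\mathcal X}|\hat g-\bar g|=o_p(1)$ and $\sup_{\mathbb R^p}|\hat g-\bar g|=O_p(\sqrt{\log R})$.*

**Proof.** For $v=\sum\theta_\alpha\psi_\alpha$, Lemma 2 gives $\|v\|_*^2\asymp\sum\theta_\alpha^2(d_\alpha^2+\varepsilon)$. The Cauchy–Schwarz inequality and Lemma 3(i) then give

$$\sup_{\mathcal X}|v|^2\le C\|v\|_*^2\sum_\alpha(1+|\alpha|)^p\min\{1,d_\alpha^2/\varepsilon\}\le\kappa\|v\|_*^2,\qquad\kappa=CN^{2p}.\tag{A5}$$

For (i), Jackson's theorem provides $v\in\operatorname{span}\{\psi_\alpha:|\alpha|\le N/2\}$ with $\sup_{\mathcal X}|g-v|\le C_qN^{-q}$. Lemmas 2 and 3(i) give $\varepsilon\|v\|_H^2\le C\varepsilon^{1/3}\le C_qN^{-2q}$. By the optimality of $\bar g$, both $\sqrt\varepsilon\|\bar g\|_H$ and $\|\bar g-v\|_*$ are at most $C_qN^{-q}$. Since $q$ is arbitrary, (A5) proves (i).

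For the rest, give $H$ the inner product of $\|\cdot\|_*$, and let $k_x$ represent evaluation at $x$. Then $\|k_x\|_*^2\le1/\varepsilon$ for all $x$, and $\|k_x\|_*^2\le\kappa$ on $\mathcal X$. Let $\Gamma$ be the operator of the quadratic form $T^{-1}\sum_tv(X_t)^2+\varepsilon\|v\|_H^2$.

The difference $\Gamma-I$ is a centered average of the operators $k_{X_t}\otimes k_{X_t}$. Its expected squared Hilbert–Schmidt norm is thus at most $\kappa^2/T$, and $\|\Gamma-I\|\le1/2$ with probability tending to one. Since $P_{tt}=T^{-1}\langle k_{X_t},\Gamma^{-1}k_{X_t}\rangle_*$, part (ii) follows.

For (iii), put $\xi_t(x)=T^{-1}\{y_t-\bar g(X_t)\}k_x(X_t)$ and $\Xi=\sum_t(\xi_t-\mathbb E\xi_t)$. The sample and population normal equations give $\Gamma(\hat g-\bar g)=\Xi$. By (i), $y_t-\bar g(X_t)$ has a bounded conditional fourth moment, and so $\mathbb E\|\Xi\|_*^2\le C\kappa/T$. Therefore

$$\|\hat g-\bar g\|_*=\tilde O_p(T^{-1/2}),\qquad\|\Xi\|_H=O_p(\sqrt\kappa),\qquad\|\hat g-\bar g-\Xi\|_H=\tilde O_p(T^{-1/2}).$$

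The first of these bounds and (A5) prove the assertion on $\mathcal X$.

For every $x$, we have $\|k_x\|_\pi^2\le1/\varepsilon$ and $\sup_{\mathcal X}k_x^2\le\kappa/\varepsilon$. Hence

$$\sum_t\mathbb E\xi_t(x)^2\le C/\lambda\le C,\qquad\sum_t\mathbb E\xi_t(x)^4\le C\kappa/T.$$

Take a $1/\kappa$-net of the ball $\|x\|\le3\sqrt{\log T}$, with $J=\tilde O(1)$ points. Bounding a maximum of deviations by the root of their sum of squares gives

$$\mathbb E\max_{\rm net}\sum_t\xi_t(x)^2\le C+(CJ\kappa/T)^{1/2}\le C.$$

Symmetrization and Hoeffding's maximal inequality now give $\mathbb E\max_{\rm net}|\Xi|\le C\sqrt{\log J}\le C\sqrt{\log R}$. This bound extends in probability to the whole ball, since $\Xi$ has Lipschitz constant $O_p(\sqrt\kappa)$.

Outside the ball, $K(x,X_t)\le T^{-4}$. The fit $\hat g$ is a combination of the functions $K(\cdot,X_t)$, with coefficients of total modulus at most $\sqrt T\|y\|/\lambda=O_p(T)$. Thus $\hat g=O_p(T^{-3})$ uniformly there, and $\bar g=O(T^{-3})$ by (A1). ∎

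Call a candidate *underfitted* if it does not contain $D$. Zhang and Liu (2019) show that Mallows weights on such models vanish in nested linear regression. We need a rate for LSSVR.

**Lemma 6** *Under Conditions C.1–C.3, the total weight $\hat w_U$ on underfitted candidates is $\tilde O_p(\sqrt\varepsilon)$.*

**Proof.** Let $\mu=(f(X_t))_{t\le T}$ and $\Delta(w)=\{I-P(w)\}\mu$. By Lemma 5(ii), $\iota=\max_{m,t}(P_{(m)})_{tt}=\tilde O_p(1/T)$. Conditioning on the predictors gives $\|P_{(m)}e\|^2\le e^\top P_{(m)}e=\tilde O_p(1)$.

The vectors $\Delta(w)$ lie in a subspace of bounded dimension that depends only on the predictors. The projection of $e$ on this subspace has norm $O_p(1)$. Hence, uniformly in $w$,

$$\|\hat e(w)\|^2=\|e\|^2+\|\Delta(w)\|^2+\tilde O_p(1)\{1+\|\Delta(w)\|\}.\tag{A6}$$

Let $w^0$ put all its weight on a candidate that contains $D$. Comparing the noiseless fit with the approximant in Lemma 4 gives $\|\Delta(w^0)\|^2=\tilde O(\lambda)$.

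Both criteria lie between $\|\hat e(w)\|^2$ and $(1+2\iota)\|\hat e(w)\|^2$. Therefore

$$\|\hat e(\hat w)\|^2\le\|\hat e(w^0)\|^2+2\iota\|y\|^2 .$$

With (A6), this yields $\|\Delta(\hat w)\|=\tilde O_p(\sqrt\lambda)$.

For an underfitted $m$, the function $f_m(x)=\mathbb E\{f(X_t)\mid X_t^{(m)}=x\}$ is smooth. It differs from $f$ in $L^2(\pi)$, because $\pi$ is positive and $f$ depends on an omitted predictor. Lemma 5, applied to the responses $f(X_t)$, shows that

$$T^{-1}\|(I-P_{(m)})\mu\|^2\xrightarrow{p}\|f-f_m\|_\pi^2>0 .$$

Since $I-P_{(m)}\ge(I-P_{(m)})^2$ for every $m$, with probability tending to one we have

$$cT\hat w_U\le\mu^\top\Delta(\hat w)\le C\sqrt T\,\|\Delta(\hat w)\|.$$

The claim follows. ∎

### A.2 Proofs of Theorems

**Proof of Theorem 1.** First consider a candidate $m$ that contains $D$, and let $\chi_m$ be its cutoff. By Lemmas 4 and 5(iii), uniformly in $x\in\mathbb R^S$ and in values $x'$ of the candidate's other predictors within their ranges,

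$$\hat f_{(m)}(x,x')=f(x,x')\chi_m(x,x')+O_p\big(R^{r-1}\sqrt{\log R}\big).\tag{A7}$$

We next remove $x'$ from the cutoff. Let $Z$ and $Z'$ be the Poisson vectors attached to $x$ and $x'$. For $\|x\|\le2R$, (A2) and Lemma 3(iii) with $\gamma=0$ give

$$|\chi_m(x,x')-\chi_S(x)|\le C\,\mathbb E\omega_{(2Z,0)}\,\mathbb E(1+2|Z'|)^2\le C/R .$$

For $\|x\|\ge2R$, both cutoffs are at most $\mathrm e^{-c\|x\|^2}$. We may therefore replace $\chi_m(x,x')$ by $\chi_S(x)$ in (A7).

The polynomial $T^{-1}\sum_tf(x,X_{t,-S})-pd_S(x)$ has coefficients $O_p(T^{-1/2})$, and $\sup_x(1+\|x\|)^r\chi_S(x)\le CR^r$. Averaging (A7) over the sample thus proves (2) for this candidate.

Now let $m$ be underfitted. Lemma 5, applied with regression function $f_m$, gives for every $q$

$$\sup|\hat f_{(m)}|\le C_q\varepsilon^{-1/2}N^{-q}+O_p(\sqrt{\log R}).$$

By Lemma 6, the factor $\varepsilon^{-1/2}$ is cancelled by the weight, up to a fixed power of $\log T$. Choosing $q$ large shows that the underfitted candidates contribute $o_p(1)$ uniformly. Finally, $\hat w_U\sup|pd_S\chi_S|=o_p(1)$. Summing over the candidates proves (2). ∎

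**Proof of Theorem 2.** It suffices to prove (2) for each candidate $m$. By independence, its regression function is $f_0+h_m$, where $h_m$ is a smooth function of the predictors in $m\setminus D$.

By linearity and Lemma 5(iii), $\hat f_{(m)}=\bar f_0+\bar h_m+O_p(\sqrt{\log R})$ uniformly, where both population fits use all the predictors in $m$. The term $\bar f_0$ is handled as in the proof of Theorem 1. The additive constant that $h$ contributes to $pd_S$ is absorbed by the error in (2). It remains to show that the partial dependence of $\bar h_m$ is uniformly $O_p(1)$.

Let $\bar1_\eta$ be the population fit of the constant $1$, using the predictors in $D$ and the penalty $\eta$ in place of $\varepsilon$. Then

$$\sup_{\eta>0}\ \sup_{x_D}|\bar1_\eta(x_D)|<\infty.\tag{A8}$$

For small $\eta$ this is Lemma 4 with $\gamma=0$. For all other $\eta$ it follows from $\|\bar1_\eta\|_H\le\eta^{-1/2}$. This settles the case $m=D$, in which $h_m$ is constant.

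Otherwise, let $(\vartheta_i,\varphi_i)$ be the eigenpairs of the Gaussian integral operator for the predictors in $m\setminus D$, with the $\varphi_i$ orthonormal in $L^2$. Write $h_m=\sum_ic_i\varphi_i$. By independence, the population objective at $v=\sum_iv_i(x_D)\varphi_i$ equals

$$\sum_i\big\{\|c_i-v_i\|_\pi^2+(\varepsilon/\vartheta_i)\|v_i\|_H^2\big\}.$$

Hence $\bar h_m=\sum_ic_i\,\bar1_{\varepsilon/\vartheta_i}(x_D)\,\varphi_i$.

Fix $x_S$, and let $v=\bar h_m(x_S,\cdot)$, a function of the predictors in $m\setminus S$. By (A8) and independence, $\|v\|_\pi^2\le C\sum_ic_i^2\le C$. Also $\varepsilon\|v\|_H^2\le\varepsilon\|\bar h_m\|_H^2\le C$. Apply Lemma 5(ii) to the predictors in $m\setminus S$. It shows that the sample mean of $v^2$, and hence that of $|v|$, is bounded simultaneously for all $x_S$ with probability tending to one. ∎

### A.3 Proofs of the Corollaries and Proposition 5

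**Proof of Corollary 3.** Take $q=r$ in Lemma 3(iv). Then $pd_S\chi_S=O(1)$ outside $(1+\delta)\Omega_S$, and $pd_S\chi_S=pd_S+O(1)$ on $(1-\delta)\Omega_S$. Everywhere, $pd_S\chi_S\le\max\{pd_S,0\}$.

The gradient of $pd_S$ is $O(R^{r-1})$ on the ball of radius $2R$. Rescaling $\Omega_S$ by $1\pm\delta$ therefore changes the maximum of $pd_S$ by $O(\delta R^r)$. Since $0\in\Omega_S$ and $pd_S(0)=O(1)$, these facts and (2) prove (3).

If the maximum is at least $cR^r$, then with probability tending to one it exceeds all values of $\widehat{pd}_S$ outside the compact set $(1+\delta)\Omega_S$ by a margin of order $R^r$. By (3), the supremum is then attained, and only in that set. At a maximizer, $pd_S\chi_S$ is positive by (2), so $pd_S\ge pd_S\chi_S$ there. Equations (2) and (3) give the last claim. ∎

**Proof of Corollary 4.** Here $r=1$, and $\Omega_S$ lies between balls of radii $\{1\pm o(1)\}R$. Hence $\max_{\Omega_S}pd_S\sim R\|\beta_S\|$. By (2), $\widehat{pd}_S(0)=o_p(R)$, so (3) gives the limit of $G_S/R$.

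Corollary 3 also gives $\|\hat x_S\|\le\{1+o_p(1)\}R$ and $\beta_S^\top\hat x_S\ge\{1-o_p(1)\}R\|\beta_S\|$. These two bounds force $\hat x_S/R\xrightarrow{p}\beta_S/\|\beta_S\|$. The two ratios follow by applying these limits to $S$ and to each $\{j\}$.

The point $(\hat x_{\{j\}})_{j\in S}$ has norm $\{\sqrt{|S|}+o_p(1)\}R$. When $|S|\ge2$, it lies outside $(1+\delta)\Omega_S$ with probability tending to one, and (2) gives the last claim. ∎

**Proof of Proposition 5.** By linearity, it suffices to treat one candidate. Let $X$ be its centered design matrix, $\mathbf K$ its kernel matrix, and $J$ the centering projection. The fit is a constant plus $\sum_t\hat\alpha_tK(\cdot,X_t)$, where

$$\hat\alpha=(J\mathbf KJ+\lambda I)^{-1}Jy,\qquad\sum_t\hat\alpha_t=0.$$

Since $J\mathbf KJ=\sigma^{-2}XX^\top+O(\sigma^{-4})$, we have $\hat\alpha=\sigma^2(XX^\top+\lambda_0I)^{-1}Jy+O(1)$. In particular, $X^\top\hat\alpha=\sigma^2b_{(m)}+O(1)$.

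The Gaussian function has bounded second derivatives. Hence, uniformly in $u$ and in observed values $x'$ of the other predictors,

$$K\big((\sigma u,x'),X_t\big)=\mathrm e^{-\|u\|^2/2}\big(1+u^\top X_{t,S}/\sigma\big)+O(\sigma^{-2}).$$

Multiplying by $\hat\alpha_t$, summing over $t$, and averaging over $x'$ proves the expansion.

For $b_S\ne0$, the function $\mathrm e^{-\|u\|^2/2}b_S^\top u$ vanishes at infinity. Its unique maximizer is $b_S/\|b_S\|$, where it equals $\mathrm e^{-1/2}\|b_S\|$. The two limits follow from uniform convergence. ∎
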